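# Teaching Workers Who Think They Know: Fair and Value-Aligned Crowdsourcing Takes Log-Star Many Grades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requester who trains crowd workers wants all of them to learn the task, and wants their pay to be independent of what they believed at the start. However, studying is costly and hidden, and a worker who is sure of a wrong concept sees no reason to study. We determine what it takes to meet both goals when each worker is a self-interested Bayesian whose private prior gives the truth probability at least $p$. Without feedback, the budget must be $\Omega(1/p)$ times the cost of studying. With deterministic grading, a constant budget requires $\Omega(\log(1/p))$ different grades. We show that a teacher who sometimes withholds a deserved pass needs only $\log^*(1/p)+\log_2(1/F)+5$ grades. Every rational worker then ends with the correct concept and earns between $4$ and $4+F$ times the cost of studying. Both terms are necessary, the second up to a constant factor. We also find the sharp trade-off among feedback, budget and fairness. With $N+1$ grades, budget $B$ and a large pay gap $F$, the least attainable $p$ satisfies $\ln^{(N)}(1/p)=(1+o(1))F\ln B$, where $\ln^{(N)}$ is the $N$-fold logarithm.

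## KEYWORDS

Crowdsourcing; Machine teaching; Information acquisition; Mechanism design with private priors

## 1 INTRODUCTION

Many annotation tasks call for knowledge that crowd workers lack, so the requester has to teach as well as pay. She can supply a lesson, but each worker decides whether to study it. Two obstacles stand in her way.

- **Overconfidence.** A worker values the lesson by his own belief. Suppose that he puts odds $1:10^{-6}:10^{-12}$ on three concepts, and that the last is true. He will skip the lesson. If a quiz refutes his favorite, he becomes just as sure of the second, and skips it again.
- **Hidden priors.** The feedback and pay that would persuade one worker are wrong for another. Any worker can answer as if he held someone else's belief.

Work on machine teaching mostly assumes a learner who absorbs whatever is shown, whether the teacher's model of him is exact [17], approximate [5] or absent [4]. Yang, Xue and Gomes [18] brought teaching and payment together in a *pedagogical game* and proposed two goals. Pay should not depend on the prior (*fairness*), and learning should be the worker's best policy (*value alignment*). Their guarantees relate the bonus to displayed performance. They do not model the cost of studying, or the worker's own estimate of its benefit, and so leave open whether a self-interested worker would choose to learn.

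The closest results on that question concern bounded scoring rules that reward costly information acquisition. Li, Hartline, Shan and Wu [12] optimize such rules, Chen and Yu [3] treat uncertain information structures, and Li and Libgober [13] allow dynamic reports. Zou [19] studies contracts for an agent whose prior is private. The designer of a scoring rule tells the agent nothing about the state, whereas a teacher already knows the answer and can give a little feedback. Choosing such feedback is a problem of Bayesian persuasion [10], which has been studied with differing priors [1], private information [11], few signals [6] and costly learning by the receiver [14]. We know of no earlier bound on the feedback and money needed to make workers of *all* priors learn.

Our main contribution is a tight answer to this question, in the binary-effort model where studying a lesson reveals its content. **We construct a teacher that is fair and value-aligned for every prior with a grain of truth.** If the truth has prior probability at least $p$, she uses about $\log^*(1/p)$ pass/fail quizzes and a constant budget. **We prove that no interactive scheme does better**, beyond an additive constant in the number of grades. The proofs also give the optimal budget for any fixed number $N+1\ge2$ of grades. In units of the study cost, as $p\to0$, it is

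$$(1+o(1))\,\frac{\ln^{(N)}(1/p)}{\ln^{(N+1)}(1/p)}.$$

Thus each additional grade takes one more logarithm of the budget.

Several ingredients are borrowed. Pooling states under one signal comes from persuasion [10]. Our stakes follow the logarithmic score [7], and letting crowd workers choose a confidence level appears in [16]. Lemma 4.3 is a form of the monotonicity of best responses [15]. A $\log^*$ bound also occurs in the different problem of compression with uncertain priors [8].

## 2 GAME-THEORETIC MODEL OF TEACHING WITH HIDDEN EFFORT

We call the requester the teacher (she) and the worker the student (he). We write $\exp^{(i)}$ and $\ln^{(i)}$ for $i$-fold iterates, and $\log^*y$ for the least $i$ with $\exp^{(i)}(1)\ge y$.

**Table 1: Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal H$ | Hypothesis space | $K$ | Number of grades |
| $h^*$ | Target concept | $B$ | Budget |
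| $\rho$ | Student's prior | $F$ | Pay gap |
| $p$ | Grain of truth | $s_h$ | Probability of studying under $h$ |

### 2.1 Concept Learning Settings

The teacher knows a target $h^*$ in a finite set $\mathcal H$. The student is risk-neutral and has a private prior $\rho$ on $\mathcal H$. He submits a hypothesis by labeling a set of instances according to it. A *lesson* is a set of examples that identifies $h^*$. Studying it costs one unit and reveals $h^*$ and nothing else. The teacher cannot observe whether he studies.

### 2.2 Formal Definition of Teaching Schemes

*Definition 2.1 (Scheme).* A scheme is a finite-horizon protocol to which the teacher commits, for every possible target.

- The student may send arbitrary messages.
- The teacher may send messages, and offer the lesson, as a function of the visible history and of public coins independent of $h^*$.
- She may also send *grades*, which can depend in addition on $h^*$ and on her private coins. Any information about pay that depends on these and is disclosed before the end counts as a grade.
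- At the end the student gives a final hypothesis. He receives a payment in $[0,B]$, which may depend on the target, the visible history and her coins.

The scheme *has $K$ grades* if, for each value of the public coins and each deterministic policy that never studies, at most $K$ grade sequences are possible over all targets and private coins.

Thus $K$ measures the feedback that the student absorbs for free. Some limit is needed, since with $|\mathcal H|$ grades the teacher could announce the target. A scoring rule with payments in $[0,B]$ is a scheme with $K=1$.

For a student policy and a target $h$, let $w_h$ be the expected pay, $s_h$ the probability of studying, and $u_h=w_h-s_h$. A *best response* for $\rho$ maximizes $\langle\rho,u\rangle=\sum_h\rho(h)u_h$. Scaling $\rho$ does not change its best responses.

*Definition 2.2 (Alignment and Fairness).* A scheme is *$(p,\delta)$-aligned with gap $F$* if there is a number $\bar w$ with the following property. Every prior $\rho$ has a best response such that, under every target $h$ with $\rho(h)\ge p$,

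1. the final hypothesis is $h$ with probability at least $1-\delta$, and
2. $\bar w\le w_h\le\bar w+F$.

We say *$p$-aligned* when $\delta=0$. Throughout, $0<p\le1/2$ and $F\le B$.

The condition $\rho(h^*)\ge p$ quantifies the grain of truth [9] assumed in [18]. Our lower bounds use only Definition 2.2. Our construction satisfies it for *every* best response, and even when the study cost is a private number $c\in[0,1]$.

## 3 ON TEACHER'S RANDOMIZED GRADING

A student studies only when he is in doubt. The teacher creates doubt by occasionally failing a correct answer. The useful rate of such failures depends on the prior, so she lets the student choose the rate and prices his choice.

### 3.1 Withheld Passes

Fix a prize $P\ge4$, put $\kappa=(P+1)/2$, and fix $\beta$ with $1/\ln\kappa<\beta<2$. Fix integers $N\ge1$ and $n\ge0$, and thresholds

$$0<\varepsilon_1<\dots<\varepsilon_{N+1}=\varepsilon:=2^{-n},\qquad \varepsilon_{t+1}\ge\kappa\varepsilon_t .$$

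Assume $|\mathcal H|>N+n+1$. Otherwise the teacher announces $h^*$ and pays $P$ for repeating it.

*Definition 3.1 (Withheld-Pass Scheme).* There are $N$ *staked* rounds followed by $n$ *plain* rounds. In round $t$ the student submits a new hypothesis $g_t$. In a staked round he also chooses a rate $r_t\in[\varepsilon_t,\varepsilon_{t+1}]$. In plain round $N+i$ the rate is $r_{N+i}=2^{i-1}\varepsilon$.

A wrong submission fails. A correct one fails with probability $r_t$ and otherwise passes. A pass ends the game, with $g_t$ as the final hypothesis. A student who fails every round is offered the lesson and then gives a final hypothesis.

Two kinds of charges are disclosed at the end.

- **Fee.** He is charged $r_t$ if $h^*=g_t$ in a staked round $t$, and $\varepsilon$ otherwise.
- **Stakes.** For each $t\le N$ with $h^*\notin\{g_1,\dots,g_t\}$, he is charged $\beta\varepsilon_{t+1}\ln(\varepsilon_{t+1}/r_t)$.

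His pay is $G$ minus the charges, plus $P$ if the final hypothesis is correct, where

$$G=\varepsilon+\beta\sum_{t=1}^N\varepsilon_{t+1}\ln\frac{\varepsilon_{t+1}}{\varepsilon_t}.$$

The scheme has $N+n+1$ grades. A correct student earns between $P$ and $P+G$, and an incorrect one earns between $0$ and $G$.

### 3.2 Why the Student Studies

After studying, a best response answers correctly under every target of positive prior probability. So it suffices to consider *plans*, each consisting of the list $(g_t)$, the rates, and a decision to study or to guess some $g$ after failing every round.

Put $r(g_t)=r_t$, and $r(h)=1$ for unlisted $h$. Let $m_h=\rho(h)r(h)$ and $T_t=\rho(\mathcal H\setminus\{g_1,\dots,g_t\})$. The utility of a plan is $P+G-L$, where

$$L=\sum_h\rho(h)\min\{r(h),\varepsilon\}+\beta\sum_{t=1}^N\varepsilon_{t+1}T_t\ln\frac{\varepsilon_{t+1}}{r_t}+
\begin{cases}c\sum_h m_h&\text{if he studies,}\\ P\sum_{h\ne g}m_h&\text{if he guesses }g.\end{cases}$$

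Optimal plans exist by compactness, and randomized best responses are mixtures of them.

**Lemma 3.2.** *If an optimal plan guesses $g$, then $1-\rho(g)<\varepsilon_1/\varepsilon_2$.*

*Proof.* We may assume $\rho(g)<1$, so that $M=\sum_{h\ne g}m_h>0$. Switching to studying does not help, so $PM\le c(m_g+M)$. Hence

$$m_g\ge(P-1)M>0.\tag{1}$$

Let $t$ be the round of $g$ if it is submitted in a staked round, and let $t=N+1$ otherwise.

*Step 1: if $t\le N$, then $r_t=\varepsilon_t$.* Otherwise $r_t$ can be lowered, so optimality gives

$$\frac{\partial L}{\partial\ln r_t}=m_g-\beta\varepsilon_{t+1}T_t\le0 .$$

Every hypothesis outside $\{g_1,\dots,g_t\}$ has rate at least $\varepsilon_{t+1}$, so $\varepsilon_{t+1}T_t\le M$. Then $m_g\le\beta M$, contrary to (1). In all cases, therefore, the fee under $g$ is $\varepsilon_t$.

*Step 2: $t=1$.* Suppose $t\ge2$. Let $q=g_{t-1}$ and write $r_{t-1}=\theta\varepsilon_t$ with $\theta\le1$. Put

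$$x=\varepsilon_t\rho(g),\quad y=\varepsilon_t\rho(q),\quad z=\varepsilon_t\bigl(T_{t-1}-\rho(g)\bigr),\quad M'=M-\theta y .$$

Then $x>0$ and $y+M'>0$. Also $z\le M'$, because the hypotheses counted in $z$ have rates at least $\varepsilon_t$.

We will change only four terms of $L$: the fees under $g$ and $q$, the stake of round $t-1$, and the last term. Their sum is

$$L_0=x+2\kappa\theta y+\beta(x+z)\ln(1/\theta)+PM'.$$

Both deviations below begin with the same adjustment. If $t=N+1$ and $n\ge1$, move $g$ to the first plain round. Delay the other plain submissions by at most one round, dropping the last if $g$ was unlisted. In all other cases do nothing. Afterwards $g$ has rate $\varepsilon_t$, no charge has changed, and $M'$ has at most doubled.

*Case $\theta\le1/\kappa$.* Make the adjustment, multiply $r_{t-1}$ by $\kappa$, and study. The four terms now sum to at most

$$2x+2\kappa\theta y+\beta(x+z)\ln\frac1{\kappa\theta}+2M'\le L_0+x(1-\beta\ln\kappa)<L_0 .$$

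*Case $\theta>1/\kappa$.* Here $r_{t-1}>\varepsilon_{t-1}$, so this rate can be lowered in the original plan. Optimality gives $2\kappa\theta y\le\beta(x+z)$. Since $\theta(1+\ln(1/\theta))$ increases on $(0,1]$,

$$L_0\ge x+2\kappa\theta\bigl(1+\ln(1/\theta)\bigr)y+PM'\ge x+(2+2\ln\kappa)y+PM'.$$

Make the adjustment and then exchange $g$ and $q$. Submit $g$ in round $t-1$ at rate $\varepsilon_t/2$, which is allowed because $\kappa\ge2$. Let $q$ take the place of $g$, at rate $\varepsilon_t$, and study. The stakes of the other rounds are unchanged. The four terms sum to at most

$$x+2y+\beta(y+z)\ln2+2M'\le x+(2+\beta\ln2)(y+M').$$

This is less than $L_0$, because $\beta\ln2<2\ln\kappa$ and $2+\beta\ln2<P$.

Both cases contradict optimality, so $t=1$.

*Step 3.* Now $g$ has rate $\varepsilon_1$, and every other hypothesis has rate at least $\varepsilon_2$. By (1), $\varepsilon_1\ge m_g\ge3\varepsilon_2(1-\rho(g))$. □

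The stake of round $t$ carries the factor $\varepsilon_{t+1}$. A bounded stake can therefore cover a range of rates that is exponential in $1/\varepsilon_{t+1}$. Repeating this over the rounds produces a tower.

**Theorem 3.3.** *For every $R\ge\max\{12,\kappa\}$, the thresholds can be chosen so that*

$$G\le2^{-n}(1+\beta+\beta\ln R)$$

*and the following holds. Whenever $\rho(h^*)\ge1/\exp^{(N-1)}(R/4)$, every best response ends with $h^*$ and earns between $P$ and $P+G$, with probability one.*

*Proof.* Put $R_1=R$, $R_{i+1}=\exp(R_i/2^i)$, and $\varepsilon_{N+1-i}=\varepsilon/(R_1\cdots R_i)$.

We claim that $R_i\ge4^i\exp^{(i-1)}(R/4)$. This holds for $i=1$. If it holds for $i$, then with $E=\exp^{(i-1)}(R/4)\ge3$,

$$R_{i+1}\ge e^{2^iE}\ge e^{3i}e^E\ge4^{i+1}e^E .$$

In particular $R_i\ge R\ge\kappa$, so the thresholds are admissible. Moreover,

$$\frac G\varepsilon=1+\beta\ln R+\beta\sum_{i=1}^{N-1}\frac{\ln R_{i+1}}{R_1\cdots R_i}\le1+\beta\ln R+\beta .$$

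A student who passes or studies ends with $h^*$. If he guesses $g$, Lemma 3.2 gives $1-\rho(g)<1/R_N\le\rho(h^*)$, which forces $g=h^*$. □

### 3.3 Lessons in Installments

Examples are often taught in batches, and a student may study some batches and skip others. Let $f_1(h),\dots,f_d(h)$ be the labels that $h$ gives to $d$ fixed batches. Suppose that lesson $i$ reveals $f_i(h^*)$ at cost at most one. The prior may correlate the batches arbitrarily.

**Corollary 3.4.** *Run the scheme of Theorem 3.3 on $f_1(\mathcal H),\dots,f_d(\mathcal H)$ in turn, tuned to the grain of truth $(3/4)^dp$, and disclose all payments at the end. If $\rho(h^*)\ge p$, every best response answers all $d$ stages correctly with probability one.*

*Proof.* A stage affects later stages only through what the student learns, and more information cannot lower his continuation value [2]. Every deviation in Lemma 3.2 either lowers a rate or ends in studying. The first kind is more informative, because he can privately treat some passes as failures. The second kind reveals $f_i(h^*)$ entirely. So Lemma 3.2 and (1) hold at each stage, for his current belief about $f_i(h^*)$.

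A stage is therefore answered correctly if his belief in $h^*$ at its start is at least $(3/4)^dp$. Learning $f_i(h^*)$ does not lower this belief. If he fails and guesses correctly, (1) shows that the guess has posterior probability at least $3/4$. His belief conditional on $f_i$ is unchanged, so his belief in $h^*$ retains at least $3/4$ of its value. Induction on the stages completes the proof. □

## 4 ON STUDENT'S STRATEGIC BEHAVIOR

We now consider an arbitrary scheme. The student can always imitate another prior, and he can always pretend to have studied. We show that these two options force the tower of Section 3.

### 4.1 Three Constraints on Every Scheme

**Lemma 4.1 (Counting).** *Suppose that a scheme has $K$ grades, and that a policy is correct with probability at least $1-\delta$ under each of the distinct targets $h_0,\dots,h_J$. Then*

$$\sum_{j=1}^Js_{h_j}\ge(J+1)(1-\delta)-K .$$

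*Proof.* Condition on the public coins and the student's coins. Follow the policy until it first would study, and continue in a fixed way without studying. This produces at most $K$ grade sequences. Along each one, the original policy either studies or gives a determined final hypothesis without studying.

Let $A$ be the set of these final hypotheses. Then $|A|\le K$, and $|A|\le K-1$ if $s_{h_0}>0$. Hence $|A|+s_{h_0}\le K$. The probability of success under $h_j$ is at most $s_{h_j}+\mathbb 1\{h_j\in A\}$. Sum over $j=0,\dots,J$ and average over the coins. □

**Lemma 4.2 (Pretending).** *For every policy and every $g\in\mathcal H$, there is a policy whose payoff vector $v$ satisfies $v_g=w_g=u_g+s_g$ and, for $h\ne g$,*

$$v_h\ge w_h-Bs_h=u_h-(B-1)s_h .$$

*Proof.* Instead of studying, continue as though the lesson had revealed $g$. Under $g$ the pay is unchanged. Under $h\ne g$ it changes, by at most $B$, only on an event of probability $s_h$. □

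**Lemma 4.3 (Imitating).** *Let $\rho'$ be obtained from a weight vector $\rho$ by multiplying the weights on a set $S$ by $\lambda>0$, and let $T=\rho(S)>0$. Let $u,u'$ be the payoffs of best responses for $\rho,\rho'$, and let $U,U'$ be their $\rho$-weighted averages over $S$. Then the payoff $v$ of any policy satisfies*

$$\langle\rho',v-u\rangle\le(\lambda-1)\,T\,(U'-U).$$

*In particular, the right side is nonnegative.*

*Proof.* We have

$$\langle\rho',v-u\rangle\le\langle\rho',u'-u\rangle=\langle\rho,u'-u\rangle+(\lambda-1)T(U'-U),$$

and $\langle\rho,u'-u\rangle\le0$. For the last claim take $v=u$. □

### 4.2 Value Alignment: One Logarithm per Grade

Wherever studying matters, the last two lemmas force payoffs to change with the scale of the prior. Payoffs are bounded, so they change little at most scales. We apply this observation at $N$ nested scales at once.

**Theorem 4.4.** *Let $N\ge1$, $|\mathcal H|\ge N+2$ and $B\ge1$. Suppose that a scheme with $K$ grades and budget $B$ is $(p,\delta)$-aligned with gap $F$. Let*

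$$0<\zeta<\tau\le\min\{1,\ (N+2)(1-\delta)-K\},$$

*and put*

$$\Lambda=\left\lceil\frac{6(B+1)}\zeta\right\rceil,\qquad k=\left\lfloor\frac{F+1}{\tau-\zeta}\right\rfloor+1,\qquad Z=\Lambda^{k+3}.$$

*Then $1/p<\exp^{(N-1)}(Z\ln^2Z)$.*

*Proof.* Put $D=F+1$, $Z_1=Z$ and $Z_{i+1}=Z_i^{Z_i+3}$. For $f(z)=z\ln^2z$, since $Z_i\ge16$,

$$\ln f(Z_{i+1})\le2\ln Z_{i+1}=2(Z_i+3)\ln Z_i\le f(Z_i).$$

Hence $Z_N\le\exp^{(N-1)}(f(Z))$. It suffices to derive a contradiction from $p\le1/Z_N$.

*Step 1: a family of priors.* Put $\Lambda_1=\Lambda$ and $k_1=k$, and put $\Lambda_i=k_i=Z_{i-1}$ for $2\le i\le N$. For an integer vector $a$ with $0\le a_i\le k_i+1$, give distinct hypotheses $h_0,\dots,h_{N+1}$ the weights

$$\rho_0=1/\Lambda,\qquad\rho_1=1,\qquad\rho_{i+1}=\rho_i\Lambda_i^{a_i}\quad(1\le i\le N).$$

Let $S_i=\{h_0,\dots,h_i\}$ have total weight $W_i$. We claim that

$$(2B+2)^i\,\Lambda\,W_{i+1}\le Z_i\qquad(1\le i\le N).\tag{2}$$

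For $i=1$, use $W_2\le3\Lambda^{k+1}$ and $6(B+1)\le\Lambda$. For the inductive step, use $W_{i+2}\le2Z_i^{Z_i+1}W_{i+1}$ and $4(B+1)\le Z_i$.

By (2), each $h_j$ has normalized weight at least $1/(\Lambda W_{N+1})\ge1/Z_N\ge p$. For each $a$, fix a best response as in Definition 2.2. Its payoffs under these targets lie in $[\bar w-1,\bar w+F]$, an interval of length $D$. Write $s_j$ for its probability of studying under $h_j$. By Lemma 4.1,

$$s_1+\dots+s_{N+1}\ge\tau\quad\text{for every }a.\tag{3}$$

*Step 2: payoffs change slowly on average.* Let $U_i(a)$ be the weighted average payoff over $S_i$. The weights within $S_i$ do not depend on $a_i$. Up to scaling, increasing $a_i$ by one multiplies the weights on $S_i$ by $1/\Lambda_i$. Writing $e_i$ for the $i$-th unit vector, Lemma 4.3 gives

$$\Delta_i(a):=U_i(a)-U_i(a+e_i)\ge0 .$$

Draw $a$ uniformly from $\prod_i\{1,\dots,k_i\}$. Telescoping in one coordinate yields

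$$\mathbb E\,\Delta_i(a)\le D/k_i,\qquad\mathbb E\,\Delta_1(a-e_1)\le D/k.\tag{4}$$

*Step 3: little studying occurs under the heavy hypotheses.* Let $Y_i=\sum_{j>i}\rho_js_j$, so that $Y_{N+1}=0$. Apply Lemma 4.3 with $S=S_i$ and $\lambda=1/\Lambda_i$, taking $v$ from Lemma 4.2 with $g=h_{i+1}$. This gives

$$\rho_{i+1}s_{i+1}-BY_{i+1}-BW_i/\Lambda_i\le W_i\Delta_i(a).$$

Equivalently, $Y_i\le(B+1)Y_{i+1}+W_i\bigl(B/\Lambda_i+\Delta_i(a)\bigr)$. Unrolling this recursion and using (4),

$$\mathbb E\,Y_1\le\sum_{i=1}^N(B+1)^{i-1}\Bigl(\max_aW_i\Bigr)\Bigl(\frac B{\Lambda_i}+\frac D{k_i}\Bigr).$$

The first term is at most $4$, since $W_1\le2$, $B\le\Lambda$ and $D\le k$. For $i\ge2$, the bound $B+D\le\Lambda$ and (2) show that the $i$-th term is at most $2^{-(i-1)}$. Thus $\mathbb E\,Y_1\le5$. Since $a_1\ge1$, we have $\rho_j\ge\Lambda$ for $j\ge2$, and so

$$\mathbb E\,(s_2+\dots+s_{N+1})\le5/\Lambda .$$

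*Step 4: studying under $h_1$ cannot make up the difference.* Apply Lemma 4.3 with $S=S_1$ and $\lambda=\Lambda$, which corresponds to $a-e_1$. Take $v$ from Lemma 4.2 with $g=h_1$. Then

$$\Lambda s_1-B-BY_1\le(\Lambda-1)(1+1/\Lambda)\,\Delta_1(a-e_1)\le\Lambda\,\Delta_1(a-e_1).$$

Hence $\mathbb E\,s_1\le D/k+6B/\Lambda$. Together with Step 3,

$$\mathbb E\,(s_1+\dots+s_{N+1})\le\frac Dk+\frac{6B+5}\Lambda<(\tau-\zeta)+\zeta=\tau,$$

which contradicts (3). □

### 4.3 Fairness and Deterministic Grading

Our construction uses a small pay gap and randomized grades. Neither can be removed.

**Theorem 4.5.** *Let $|\mathcal H|>K$ and $B\ge2$. A $p$-aligned scheme with $K$ grades, budget $B$ and gap $F$ satisfies $(4B)^K(p+F)\ge1$.*

*Proof.* Let $\eta=(K+1)p$. If $\eta>1$ the claim is immediate, so assume $\eta\le1$. Choose distinct $h_0,\dots,h_K$. For $0\le j\le K$, let $\rho^j$ give weight $1$ to $h_1,\dots,h_j$ and weight $\eta$ to the rest of them. Its total weight $|\rho^j|$ is at most $K+1$, so all normalized weights are at least $p$. Fix best responses as in Definition 2.2, and let $M_j=\sum_h\rho^j(h)s_h$ for the $j$-th one.

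The optimal value for $\rho^j$ is at most $(\bar w+F)|\rho^j|-M_j$. Applying Lemma 4.2 with $g=h_j$ to the best response for $\rho^{j-1}$ shows that this value is at least $\bar w|\rho^j|-BM_{j-1}$. Thus

$$M_j\le BM_{j-1}+(K+1)F .$$

Since $M_0\le(K+1)\eta$, we obtain $M_K\le(K+1)^2B^K(p+F)$. Lemma 4.1 gives $M_K\ge1$, and $(K+1)^2\le4^K$. □

**Proposition 4.6.** *Let $|\mathcal H|>K$ and $B\ge2$. Suppose that a $p$-aligned scheme has $K$ grades and budget $B$, and that each grade is a function of the target and the visible history. Then $B^K>1/(2p)$.*

*Proof.* Suppose not, and give $h_0,\dots,h_K$ the weights $1,B^{-1},\dots,B^{-K}$. All normalized weights are at least $p$. Until the student studies, his posterior is the prior restricted to a subset. Its heaviest member has more than $B-1$ times the weight of all the others together. By Lemma 4.2, pretending to have learned that member is strictly better than studying. So a best response never studies under these targets, contrary to Lemma 4.1. □

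In particular, a scheme without feedback needs a budget of $\Omega(1/p)$.

## 5 THE PRICE OF FAIR TEACHING

We now combine the bounds. Let $K^*(p,B,F)$ be the least $K$ such that every finite $\mathcal H$ admits a $p$-aligned scheme with $K$ grades, budget $B$ and gap $F$.

**Theorem 5.1.** *For $0<F\le1$ and $B\ge4+F$,*

$$\max\left\{\log^*\frac1p-\log^*B-O(1),\ \frac{\ln\frac1{p+F}}{\ln(4B)}\right\}\le K^*(p,B,F)\le\log^*\frac1p+\log_2\frac1F+5 .$$

*Hence $K^*=\log^*(1/p)\pm O(1)$ for fixed $B$ and $F$. For fixed $B\ge5$ and all $p\le F\le1$, we have $K^*=\Theta(\log^*(1/p)+\log(1/F))$.*

*Proof.* For the upper bound, apply Theorem 3.3 with

$$P=4,\quad\beta=1.1,\quad R=12,\quad N=\log^*(1/p),\quad n=\lceil\log_2(5/F)\rceil .$$

Here $1/\ln2.5<1.1$ and $1+\beta+\beta\ln12<5$, so $G\le F$. Also $\exp^{(N-1)}(3)\ge\exp^{(N)}(1)\ge1/p$. The number of grades is $N+n+1$.

For the first lower bound we may assume $K\ge2$. Apply Theorem 4.4 with $N=K-1$, $\tau=1$ and $\zeta=1/2$. Then $Z\ln^2Z=\exp(O(B\ln B))$, so $\log^*(1/p)\le K+\log^*B+O(1)$. The second lower bound is Theorem 4.5. □

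The $\log^*$ term does not come from insisting on zero error. For fixed $B$ and $0<\delta<1$, take $N+2=\lceil(K+1)/(1-\delta)\rceil$ in Theorem 4.4. It gives $K\ge(1-\delta)\log^*(1/p)-O(1)$.

Next, let $p^*(N,B,F)$ be the infimum of all $p$ with $K^*(p,B,F)\le N+1$.

**Theorem 5.2.** *As $F\to\infty$, uniformly over $N\ge1$ and $B\ge F$,*

$$\ln^{(N)}\frac1{p^*(N,B,F)}=(1+o(1))\,F\ln B .$$

*Consequently, for fixed $N$ and $p\to0$, the least budget that allows $p$-alignment with $N+1$ grades on every finite $\mathcal H$ is $(1+o(1))\ln^{(N)}(1/p)/\ln^{(N+1)}(1/p)$.*

*Proof.* Apply Theorem 4.4 with $K=N+1$, $\tau=1$ and $\zeta=1/\ln B$. Then $\ln\Lambda=(1+o(1))\ln B$ and $k+3=(1+o(1))F$. Therefore

$$\ln^{(N)}(1/p^*)\le\ln(Z\ln^2Z)=(1+o(1))F\ln B .$$

Conversely, apply Theorem 3.3 with $n=0$, $P=B/\ln B$ and $\beta=(1+1/\ln B)/\ln\kappa$. Define $R$ by

$$1+\beta+\beta\ln R=F(1-1/\ln B).$$

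Then $\ln R=(1-o(1))F\ln B$, and the parameters are admissible for large $F$. We have $G\le F$ and $P+G\le B$. Hence

$$\ln^{(N)}(1/p^*)\ge\ln(R/4)=(1-o(1))F\ln B .$$

None of the error terms depends on $N$. For the last claim, take $F=B$, which makes fairness vacuous, and invert $B\ln B$. □

## 6 CONCLUSION & FUTURE WORK

Fairness and value alignment can be achieved together against self-interested Bayesian workers with private priors. With a constant budget and any fixed positive pay gap, $\log^*(1/p)\pm O(1)$ grades are necessary and sufficient. Insisting on exactly equal pay, or on deterministic grades, raises the requirement to $\Omega(\log(1/p))$. No fixed budget and fixed number of grades can serve all priors with a grain of truth.

Our results assume a teacher who can commit, students who optimize exactly, and lessons that are fully understood once studied. It remains open whether the same trade-off holds for noise-tolerant learners such as those of [17, 18]. How human workers respond to a passing rule that is openly random is a question for experiments.

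## REFERENCES

[1] R. Alonso and O. Câmara. 2016. Bayesian Persuasion with Heterogeneous Priors. *Journal of Economic Theory* 165.

[2] D. Blackwell. 1953. Equivalent Comparisons of Experiments. *Annals of Mathematical Statistics* 24.

[3] Y. Chen and F.-Y. Yu. 2021. Optimal Scoring Rule Design. arXiv:2107.07420.

[4] S. Dasgupta, D. Hsu, S. Poulis, and X. Zhu. 2019. Teaching a Black-Box Learner. In *ICML*.

[5] R. Devidze, F. Mansouri, L. Haug, Y. Chen, and A. Singla. 2020. Understanding the Power and Limitations of Teaching with Imperfect Knowledge. In *IJCAI*.

[6] S. Dughmi, D. Kempe, and R. Qiang. 2016. Persuasion with Limited Communication. In *EC*.

[7] I. J. Good. 1952. Rational Decisions. *Journal of the Royal Statistical Society B* 14.

[8] E. Haramaty and M. Sudan. 2014. Deterministic Compression with Uncertain Priors. In *ITCS*.

[9] E. Kalai and E. Lehrer. 1993. Rational Learning Leads to Nash Equilibrium. *Econometrica* 61.

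[10] E. Kamenica and M. Gentzkow. 2011. Bayesian Persuasion. *American Economic Review* 101.

[11] A. Kolotilin, T. Mylovanov, A. Zapechelnyuk, and M. Li. 2017. Persuasion of a Privately Informed Receiver. *Econometrica* 85.

[12] Y. Li, J. D. Hartline, L. Shan, and Y. Wu. 2022. Optimization of Scoring Rules. In *EC*. arXiv:2007.02905.

[13] Y. Li and J. Libgober. Incentivizing Forecasters to Learn: Summarized vs. Unrestricted Advice. arXiv:2310.19147. Preliminary version in *EC* 2024.

[14] L. Matysková and A. Montes. 2023. Bayesian Persuasion with Costly Information Acquisition. *Journal of Economic Theory* 211.

[15] J.-C. Rochet. 1987. A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context. *Journal of Mathematical Economics* 16.

[16] N. B. Shah and D. Zhou. 2016. Double or Nothing: Multiplicative Incentive Mechanisms for Crowdsourcing. *Journal of Machine Learning Research* 17.

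[17] A. Singla, I. Bogunovic, G. Bartók, A. Karbasi, and A. Krause. 2014. Near-Optimally Teaching the Crowd to Classify. In *ICML*.

[18] R. Yang, Y. Xue, and C. P. Gomes. 2018. Pedagogical Value-Aligned Crowdsourcing: Inspiring the Wisdom of Crowds via Interactive Teaching. In *AAMAS*.

[19] D. Zou. 2026. Brave New Data: Pricing Expertise and Discovery. arXiv:2611.07278.
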